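# Dimension-Free Ensemble Kalman Filtering via Sequential Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble Kalman filter (EnKF) replaces the covariance of the Kalman filter by the sample covariance of $N$ simulated states. How large $N$ must be has remained open even for linear-Gaussian models, because each gain depends on the ensemble that it updates. We answer this question for the standard perturbed-observation filter, without inflation, localization or resampling. The answer is the cumulative number of degrees of freedom for signal, $\gamma$, which is at most twice the mutual information between states and observations. For every time-varying model and every fixed linear functional of the state, the relative excess squared error is $O((\gamma+1)/N)$ once $N$ exceeds a constant multiple of $\gamma+1$. The constants are absolute, and no stability or observability is assumed. Lower bounds match both the rate and the threshold. When the filter forgets its past, only the information gathered in one memory window counts. The proof carries the sequential Johnson–Lindenstrauss argument behind Ensemble++ over to the space of linear estimators.

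## 1 Introduction

Estimating a large evolving state from noisy observations is the basic task of weather prediction, oceanography and reservoir engineering. For linear-Gaussian models the *Kalman filter* is exact, but it stores a $d\times d$ matrix, and $d$ can be in the millions.

**Ensemble-Based Approximate Filtering.** The *ensemble Kalman filter* (Evensen, 1994; Burgers et al., 1998; Houtekamer and Mitchell, 1998) propagates $N\ll d$ simulated states and computes its gain from their sample covariance. After one update the members are dependent, and later gains reuse the same randomness. Existing bounds treat a single update, modify the algorithm, or have constants that depend on the model. To our knowledge, none says how many members the unmodified filter needs for a given problem.

Li et al. (2025) met a related feedback loop in linear bandits. Their Ensemble++ algorithm builds a covariance factor from fresh perturbations multiplied by adaptively chosen vectors. They show that it tracks the exact covariance by combining a sequential Johnson–Lindenstrauss (JL) bound in each direction with a discretization that measures error by the accumulated variance. This does not apply directly to the EnKF, where the coefficient of a perturbation depends on *future* gains. We remove that dependence by indexing the ensemble by all linear estimators at once.

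### 1.1 Key Contributions

- *An ensemble size for every linear-Gaussian model.* $N=O(\gamma+\log(1/\delta))$ members give a near-optimal estimate and a calibrated variance for any fixed functional, with probability $1-\delta$ (Theorem 4.2).
- *Long horizons.* If the filter has finite memory, the variance bound holds at every time and in every dimension. A matrix bound for both mean and covariance costs an additional $d+\log T$ members (Theorem 4.4).
- *Sharpness.* Every model attains the rate $\gamma/N$ once one unobserved coordinate is appended. For $N\ll\gamma$, the reported variance can be exponentially too small (Theorem 4.5).

Section 3 gives the reduction and Section 4 the results. The appendices contain complete proofs.

## 2 Background and Related Work

### 2.1 Linear-Gaussian Filtering

Let $x_0\sim\mathcal N(m_0,P_0)$ in $\mathbb R^d$, and for $t\ge1$ let
$$x_t=F_tx_{t-1}+Q_t^{1/2}\xi_t,\qquad y_t=H_tx_{t-1}+\eta_t\in\mathbb R^{p_t},$$
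where $\xi_t,\eta_t$ are independent standard Gaussian vectors. The matrices are arbitrary and deterministic, with $P_0,Q_t\succeq0$. Any positive definite observation noise reduces to this case by rescaling $y_t$. Each step assimilates and then forecasts, so the usual analysis distribution is obtained by taking $F_T=I$ and $Q_T=0$ in the last step.

Write $|v|_P^2=v^\top Pv$. For $P\succeq0$ put
$$S_t(P)=I+H_tPH_t^\top,\qquad K_t(P)=F_tPH_t^\top S_t(P)^{-1},$$
$$\operatorname{Ric}_t(P)=F_tPF_t^\top+Q_t-K_t(P)S_t(P)K_t(P)^\top .$$
The law of $x_t$ given $y_{1:t}$ is $\mathcal N(m_t,P_t)$, where $P_t=\operatorname{Ric}_t(P_{t-1})$. We abbreviate
$$S_t=S_t(P_{t-1}),\quad K_t=K_t(P_{t-1}),\quad G_t=F_t-K_tH_t,\quad L_t=[\,Q_t^{1/2},\ K_t\,],$$
so that $P_t=G_tP_{t-1}G_t^\top+L_tL_t^\top$. We also write $\operatorname{Ric}_{s,t}=\operatorname{Ric}_t\circ\dots\circ\operatorname{Ric}_{s+1}$.

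The number $\operatorname{tr}(I-S_t^{-1})$ is known in data assimilation as the *degrees of freedom for signal*. Define
$$\gamma_{s,t}=\sum_{r=s+1}^t\operatorname{tr}(I-S_r^{-1}),\qquad \gamma=\gamma_{0,T}.$$
Since $1-1/\lambda\le\log\lambda$, the mutual information $\mathrm I$ bounds it:
$$\gamma\le\sum_{t\le T}\log\det S_t=2\,\mathrm I(x_{0:T};y_{1:T}).\tag{1}$$

### 2.2 The Ensemble Kalman Filter

Draw $x_0^1,\dots,x_0^N$ independently from the prior. Let $\hat m_t$ and $\hat P_t$ be the sample mean and unbiased sample covariance of the members. Define $\hat S_t,\hat K_t,\hat G_t,\hat L_t$ as above, with $\hat P_{t-1}$ in place of $P_{t-1}$. With fresh standard Gaussian vectors $\xi_t^i,\eta_t^i$, the update is
$$x_t^i=F_tx_{t-1}^i+Q_t^{1/2}\xi_t^i+\hat K_t\,(y_t+\eta_t^i-H_tx_{t-1}^i).$$

### 2.3 Existing Analyses of Ensemble Size

**Large ensembles and single updates.** Le Gland et al. (2011) and Mandel et al. (2011) prove convergence as $N\to\infty$ for a fixed model and horizon. Furrer and Bengtsson (2007) study the downward bias of the ensemble covariance. Al-Ghattas and Sanz-Alonso (2024) give dimension-free bounds for one perturbed-observation update. Hotta and Ota (2021) point out that one update cannot realize more than $N-1$ degrees of freedom for signal, and link this to overconfidence.

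**Modified filters.** Majda and Tong (2018) analyze a square-root filter with inflation and spectral projection. Al-Ghattas et al. (2024) obtain multi-step bounds by resampling the ensemble at every step, which restores independence.

**Time-uniform theory.** Del Moral and Tugaut (2018) began a line of time-uniform estimates in continuous time, surveyed by Bishop and Del Moral (2023). Del Moral and Horton (2023) treat the scalar discrete-time filter, including unstable signals.

## 3 The EnKF as a Sequential Random Projection

### 3.1 The Ensemble Factor

Put $n=N-1$, and let the columns of $O\in\mathbb R^{N\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. The factor $A_t=n^{-1/2}[x_t^1,\dots,x_t^N]\,O$ satisfies
$$\hat P_t=A_tA_t^\top,\qquad A_t=\hat G_tA_{t-1}+\hat L_tZ_t,\tag{2}$$
where the $Z_t\in\mathbb R^{(d+p_t)\times n}$ have independent $\mathcal N(0,1/n)$ entries. Let $\mathcal F_t=\sigma(A_0,Z_1,\dots,Z_t)$. The gain $\hat K_t$ is *predictable*, meaning $\mathcal F_{t-1}$-measurable.

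The ensemble reports $\hat P_t$, but its actual error is governed by
$$\Pi_0=P_0,\qquad \Pi_t=\hat G_t\Pi_{t-1}\hat G_t^\top+\hat L_t\hat L_t^\top .\tag{3}$$
Indeed, with bars denoting ensemble averages,
$$\hat m_t-x_t=\hat G_t(\hat m_{t-1}-x_{t-1})+Q_t^{1/2}(\bar\xi_t-\xi_t)+\hat K_t(\bar\eta_t+\eta_t).$$
Gaussian sample means are independent of the centered samples. Hence, given $\mathcal F_t$, this error has law $\mathcal N(0,(1+1/N)\Pi_t)$. Since $m_t-x_t$ is independent of $y_{1:t}$ and of the algorithm's randomness, the *excess error* is
$$\mathcal R_t:=\mathbb E\big[(\hat m_t-m_t)(\hat m_t-m_t)^\top\mid\mathcal F_t\big]=(1+1/N)\Pi_t-P_t.\tag{4}$$

**Relation to Ensemble++.** Suppose the state is static and $\hat K_t$ is replaced by the exact gain. Then (2) adds $H_t^\top$ times a fresh perturbation to $P_t^{-1}A_t$ at each step, which is the update of Li et al. (2025). Their feedback enters through the choice of $H_t$. Ours enters through the gain.

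### 3.2 A Regression View

We use the classical duality between filtering and control (Kalman, 1960). Completing the square gives, for all $P\succeq0$ and all vectors $v,w$,
$$|F_t^\top v-H_t^\top w|_P^2+|v|_{Q_t}^2+|w|^2=|v|^2_{\operatorname{Ric}_t(P)}+|w-K_t(P)^\top v|^2_{S_t(P)}.\tag{5}$$
Minimizing over $w$ shows that $\operatorname{Ric}_t$, and hence $\operatorname{Ric}_{s,t}$, is monotone and concave in the semidefinite order.

Put $D_t=(\hat K_t-K_t)\hat S_t(\hat K_t-K_t)^\top$. Apply (5) at $P=\hat P_{t-1}$ with $w=K_t^\top v$ and with $w=\hat K_t^\top v$. Together with $\hat S_t\succeq I$, this gives
$$\hat G_t\hat P_{t-1}\hat G_t^\top+\hat L_t\hat L_t^\top=G_t\hat P_{t-1}G_t^\top+L_tL_t^\top-D_t,\qquad \hat L_t\hat L_t^\top\preceq2L_tL_t^\top+2D_t.\tag{6}$$

### 3.3 Lifting to All Linear Estimators

It is convenient to let $A_0$ be *deterministic*, with $P_0=A_0A_0^\top$. This covers the random initialization: start one step earlier from the zero matrix, with $F=0$, $H=0$ and $Q=P_0$. The extra step does not change $\gamma$.

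Fix $u\in\mathbb R^d$. For $a=(c,b_1,\dots,b_T)$ in the Euclidean space $\mathbb A=\mathbb R\times\mathbb R^{p_1}\times\dots\times\mathbb R^{p_T}$, define deterministic linear maps by
$$v_T(a)=cu,\qquad w_t(a)=K_t^\top v_t(a)+S_t^{-1/2}b_t,\qquad v_{t-1}(a)=F_t^\top v_t(a)-H_t^\top w_t(a).$$
Here $w_t(a)$ is the weight that a linear estimator of $cu^\top x_T$ gives to $y_t$. Summing (5) yields
$$|v_0(a)|_{P_0}^2+\sum_{s\le t}\big(|v_s(a)|^2_{Q_s}+|w_s(a)|^2\big)=|v_t(a)|_{P_t}^2+\sum_{s\le t}|b_s|^2.\tag{7}$$

Define a sketch and its accumulated variance by
$$\mathbf s_t(a)=A_0^\top v_0(a)+\sum_{s\le t}Z_s^\top\hat L_s^\top v_s(a),\qquad V_t(a)=|v_0(a)|^2_{P_0}+\sum_{s\le t}|\hat L_s^\top v_s(a)|^2.\tag{8}$$
For each fixed $a$, the coefficient of $Z_s$ is predictable.

The Kalman filter is the point $a^*=(1,0,\dots,0)$. Write $v_t^*=v_t(a^*)$. The EnKF is a random point of $\mathbb A$, found as follows. For $t\le T$, set $\hat v_t=v_t^*$ and $\hat v_{s-1}=\hat G_s^\top\hat v_s$ for $s\le t$. Let
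$$h_t=(0,b_1,\dots,b_t,0,\dots,0),\qquad b_s=S_s^{1/2}(\hat K_s-K_s)^\top\hat v_s.\tag{9}$$
Backward induction gives $v_s(a^*+h_t)=\hat v_s$ and $w_s(a^*+h_t)=\hat K_s^\top\hat v_s$ for $s\le t$. Unrolling (2) and (3), and then using (7), we obtain
$$\mathbf s_t(a^*+h_t)=A_t^\top v_t^*,\qquad V_t(a^*+h_t)=|v_t^*|^2_{\Pi_t}=|v_t^*|^2_{P_t}+|h_t|^2.\tag{10}$$
So the reported variance is a squared sketch, and the actual error is its accumulated variance. It remains to compare the two uniformly over $\mathbb A$.

## 4 Theoretical Analysis

Throughout, $C$ denotes a sufficiently large absolute constant, and $\delta\in(0,1)$.

### 4.1 Key Lemma: Dimension-Free Tracking under Sequential Dependence

**Lemma 4.1.** *Let $\mathbb A$ be a finite-dimensional Euclidean space and $\mathbf s_0:\mathbb A\to\mathbb R^n$ a deterministic linear map. Let $Z_t$ be $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, with $n$ columns and independent $\mathcal N(0,1/n)$ entries. For predictable linear maps $B_t$, define*
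$$\mathbf s_t(a)=\mathbf s_0(a)+\sum_{s\le t}Z_s^\top B_sa,\qquad V_t(a)=|\mathbf s_0(a)|^2+\sum_{s\le t}|B_sa|^2,\qquad E_t(a)=|\mathbf s_t(a)|^2-V_t(a).$$

*(i) For fixed $a$, $L>0$ and $0<\varepsilon\le2$,*
$$\mathbb P\Big(V_T(a)\le L,\ \max_{t\le T}|E_t(a)|>\varepsilon L\Big)\le2e^{-n\varepsilon^2/16}.$$

*(ii) Let $\Gamma,\ell>0$ and $n\ge4(\Gamma+\ell+5)$. With probability at least $1-e^{-\ell}$, either the quadratic form $V_T$ has trace greater than $\Gamma$, or*
$$|E_t(a)|\le48\sqrt{\frac{\Gamma+\ell+5}{n}}\,\big(|a|^2+V_T(a)\big)\qquad\text{for all }a\in\mathbb A,\ t\le T.$$

**Significance.** In our application, $\dim\mathbb A$ exceeds the total number of scalar observations, so a finite net would be too large. The lemma pays only for the trace of $V_T$, which will be $O(1+\gamma)$.

**Proof sketch.** We follow the two steps of Li et al. (2025). Part (i) is a Gaussian version of the sequential JL theorem of Li (2024). For (ii), we express a direction through nearby good directions, measuring nearness by $V_T$. We replace their finite net by a Gaussian measure, a device taken from PAC-Bayesian covariance estimation (Oliveira, 2016; Zhivotovskiy, 2024). See Appendix A.

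### 4.2 Error Bound for the Ensemble Kalman Filter

**Theorem 4.2.** *Consider any model of Section 2.1, any $T$ and any $u\in\mathbb R^d$. Put $\ell=\log(8/\delta)$, and suppose $N\ge C(\gamma+\ell)$. With probability at least $1-\delta$,*
$$u^\top\mathcal R_Tu\le C\,\frac{\gamma+\ell}{N}\;u^\top P_Tu,\qquad |u^\top(\hat P_T-P_T)u|\le C\Big(\sqrt{\frac\ell N}+\frac\gamma N\Big)\,u^\top P_Tu.$$

The proof, in Appendix B, rests on three comparisons. The Kalman filter is optimal, so $P_T\preceq\Pi_T$. Lemma 4.1 and (10) show that $\Pi_T$ is close to $\hat P_T$ in direction $u$. Finally, the ensemble gain is optimal for the ensemble's own covariance, so by (6), $\hat P_T$ cannot much exceed $P_T$ in that direction.

The theorem has several immediate consequences.

- **All coordinates.** By a union bound, $N\ge C(\gamma+\log(8d/\delta))/\varepsilon$ gives $\operatorname{tr}\mathcal R_T\le\varepsilon\operatorname{tr}P_T$ for any $\varepsilon\in(0,1]$.
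- **Static states.** If $F_t=I$, $Q_t=0$ and $\|H_t\|\le1$, then (1) gives $\gamma\le\log\det(I+TP_0)$. This is at most $d\log(1+T\|P_0\|)$, the scaling of Ensemble++, although the EnKF never uses the exact covariance.
- **Repeated assimilation.** The smoother of Emerick and Reynolds (2013) has the covariance recursion of a static state with $H_t=\alpha_t^{-1/2}H$ and $\sum_t\alpha_t^{-1}=1$. Then $\gamma\le\log\det(I+HP_0H^\top)$, so the variance bound is independent of the number of steps.

### 4.3 Long Horizons

With process noise, $\gamma$ usually grows linearly in $T$. Old information stops counting if the filter forgets.

**Assumption 4.3.** There is an integer $\tau\ge1$ such that $\operatorname{Ric}_{s,s+\tau}(0)\succeq\frac12P_{s+\tau}$ for all $s\ge0$. Put $\bar\gamma=\sup_s\gamma_{s,s+\tau}$.

In words, knowing the state exactly $\tau$ steps ago would reduce no current variance by more than half. This holds for some $\tau$ in every time-invariant model with $(F,H)$ detectable and $(F,Q^{1/2})$ controllable. In such a model, the Riccati iterates converge to one positive definite limit from every start (Anderson and Moore, 1979). The signal may be unstable.

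**Theorem 4.4.** *Suppose Assumption 4.3 holds.*

*(a) Let $\ell=\log(8/\delta)$ and $N\ge C(\bar\gamma\log N+\ell)$. For every $t\ge0$ and every $u$, with probability at least $1-\delta$,*
$$|u^\top(\hat P_t-P_t)u|\le C\Big(\sqrt{\frac\ell N}+\frac{\bar\gamma\log N}{N}\Big)u^\top P_tu.$$

*(b) Let $\Lambda=d+\log(2T/\delta)$ and $N\ge C(\bar\gamma+\Lambda)$. With probability at least $1-\delta$, simultaneously for all $t\le T$,*
$$\mathcal R_t\preceq C\,\frac{\bar\gamma+\Lambda}{N}\,P_t,\qquad \pm(\hat P_t-P_t)\preceq C\Big(\sqrt{\frac\Lambda N}+\frac{\bar\gamma}N\Big)P_t.$$

The proof is in Appendix C.

### 4.4 Lower Bounds

A *spectator* is an extra state coordinate $\zeta\sim\mathcal N(0,1)$ that is constant in time, unobserved, and independent of the rest of the model. Appending one leaves $\gamma$ unchanged, and its exact posterior variance stays equal to $1$.

**Theorem 4.5.**

*(a) Append a spectator to any model with $\gamma>0$. Then*
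$$\liminf_{N\to\infty}\ \mathbb P\Big((\mathcal R_T)_{\zeta\zeta}>\frac{\gamma}{2N}\Big)\ge\frac1{12}.$$

*(b) Append a spectator to the model on $\mathbb R^p$ with $F_t=0$ and $P_0=Q_t=H_t=I$, for which $\gamma=pT/2$. For every $N>p$,*
$$\mathbb E\,(\hat P_T)_{\zeta\zeta}\le\exp\Big(-\frac{\gamma}{2(N-1)}\Big).$$

The proof is in Appendix D. Part (a) matches the rate in Theorem 4.2, and part (b) matches its threshold.

If the spectator in (b) is redrawn every $\tau\ge2$ steps, Assumption 4.3 holds with $\bar\gamma=p\tau/2$. So order $\bar\gamma$ members are also necessary in Theorem 4.4.

### 4.5 Comparative Analysis

**Table 1.** Guarantees for linear-Gaussian ensemble filtering.

| Work | Filter | Horizon | Dependence on the model |
|---|---|---|---|
| Le Gland et al. (2011) | Unmodified | Fixed | Model-dependent constants |
| Al-Ghattas and Sanz-Alonso (2024) | Unmodified | One update | Effective rank and operator norms |
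| Al-Ghattas et al. (2024) | Resampled | Fixed | Effective ranks and operator norms |
| Majda and Tong (2018) | Inflated and projected | Long | Low effective dimension assumed |
| Del Moral and Horton (2023) | Unmodified, $d=1$ | All times | Model-dependent constants |
| **Theorem 4.2** | Unmodified | Any | Only through $\gamma$ |
| **Theorem 4.4(a)** | Unmodified | All times | Only through $\bar\gamma$ |

**Discussion of Comparative Results.**

- **vs. resampling.** The dependence between members does not have to be removed to obtain dimension-free bounds over many steps. Our errors are also relative to the posterior variance, so they do not deteriorate with the conditioning of the model.
- **vs. time-uniform theory.** We claim no priority for time-uniformity at a fixed model. Theorem 4.4 contributes an explicit ensemble size with absolute constants, valid for time-varying models.
- **vs. importance sampling.** Importance sampling from the prior typically needs a sample size exponential in the information gained (Chatterjee and Diaconis, 2018). By (1), a linear number suffices for the EnKF.

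## 5 Concluding Remarks

The ensemble size of the linear-Gaussian EnKF is set by the information that it assimilates and has not yet forgotten. Once the ensemble is indexed by linear estimators, its dependence on its own gains becomes a sequential projection problem.

**Future directions.** Our results require linear-Gaussian models whose matrices do not depend on the ensemble. The long-horizon bound for the mean contains $d+\log T$, and we have not removed this term for a single functional at a single time. The lower bound that holds for every model is asymptotic in $N$. It would also be useful to know whether localization replaces $\gamma$ by a local count of information.

## A Technical Details for Lemma 4.1

### A.1 A Gaussian Probability Tool

Let $X$ be a Gaussian vector with any mean and with covariance at most $\sigma^2I$. If $|\theta|\sigma^2\le1/4$, then
$$\log\mathbb E\exp\big(\theta(|X|^2-\mathbb E|X|^2)\big)\le4\theta^2\sigma^2\,\mathbb E|X|^2.\tag{11}$$
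To see this, diagonalize the covariance. A coordinate $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$ satisfies
$$\log\mathbb Ee^{\theta X_i^2}=\frac{\theta\mu_i^2}{1-2\theta\sigma_i^2}-\tfrac12\log(1-2\theta\sigma_i^2)\le\theta(\mu_i^2+\sigma_i^2)+4\theta^2\sigma_i^2\mu_i^2+2\theta^2\sigma_i^4.$$
Summing over $i$ gives (11).

### A.2 A Single Direction

Fix $a$ and drop it from the notation. We may assume $V_0\le L$. Set the coefficients to zero from the first time at which $V_t$ would exceed $L$. This modification is predictable, and it changes nothing on the event that the original $V_T$ is at most $L$. Then append a step $T+1$ that brings the accumulated variance to exactly $L$.

The increment of $\mathbf s_t$ is conditionally $\mathcal N(0,(V_t-V_{t-1})I/n)$. Hence
$$\exp\big(i\langle\lambda,\mathbf s_t\rangle+|\lambda|^2V_t/(2n)\big)$$
is a bounded martingale for each $\lambda\in\mathbb R^n$. Since $V_{T+1}=L$, it follows that $\mathbf s_{T+1}\sim\mathcal N(\mathbf s_0,(L-V_0)I/n)$.

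The process $E_t$ is a martingale with terminal value $|\mathbf s_{T+1}|^2-L$. Doob's inequality and (11), with $\theta=\varepsilon n/(8L)$, give for either sign
$$\mathbb P\big(\max_t\pm E_t>\varepsilon L\big)\le\exp(-\theta\varepsilon L+4\theta^2L^2/n)=e^{-n\varepsilon^2/16}.$$
This proves (i).

### A.3 From One Direction to All Directions

Let $\varepsilon_0=4\sqrt{(\Gamma+\ell+5)/n}\le2$, and let $\mu=\mathcal N(0,I/\Gamma)$ on $\mathbb A$. Consider the random set
$$\mathcal B=\big\{a:\ V_T(a)\le6,\ \max_t|E_t(a)|>6\varepsilon_0\big\}.$$
By (i) and Fubini's theorem, $\mathbb E\mu(\mathcal B)\le2e^{-\Gamma-\ell-5}$. So $\mu(\mathcal B)\le2e^{-\Gamma-5}$ with probability at least $1-e^{-\ell}$. Fix such an outcome, and suppose that $\operatorname{tr}V_T\le\Gamma$.

Take any $a$ with $|a|^2+V_T(a)\le1$, and draw $g\sim\mu$. The density of $g\pm a$ with respect to $\mu$ has second moment $e^{\Gamma|a|^2}\le e^\Gamma$. By Cauchy–Schwarz, each of $g$, $g+a$ and $g-a$ lies in $\mathcal B$ with probability at most $\sqrt{2e^{-5}}<1/8$. By Markov's inequality, $V_T(g)>2$ with probability at most $1/2$.

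Therefore some $g$ has $V_T(g)\le2$ while all three points lie outside $\mathcal B$. Each of them has $V_T\le(1+\sqrt2)^2<6$, and hence $|E_t|\le6\varepsilon_0$ for every $t$. Since $E_t$ is a quadratic form,
$$|E_t(a)|=\big|\tfrac12E_t(g+a)+\tfrac12E_t(g-a)-E_t(g)\big|\le12\varepsilon_0.$$
Homogeneity gives (ii). ∎

## B Technical Details for Theorem 4.2

In this appendix $A_0$ is deterministic and $P_0=A_0A_0^\top$, as in Section 3.3.

### B.1 An Upper Bound on the Ensemble Spread

**Lemma B.1.** *Let $\Omega_0,\dots,\Omega_T\succeq0$ be deterministic, with $G_t^\top\Omega_tG_t\preceq\Omega_{t-1}$. Put*
$$B=\operatorname{tr}(\Omega_0P_0)+\sum_{t=1}^T\operatorname{tr}(\Omega_tL_tL_t^\top).$$
*For $0<\kappa\le1/2$, with probability at least $1-e^{-\kappa^2n/10}$,*
$$\operatorname{tr}(\Omega_T\hat P_T)\le(1+\kappa)^2B,\qquad \operatorname{tr}(\Omega_0P_0)+\sum_{t=1}^T\operatorname{tr}(\Omega_t\hat L_t\hat L_t^\top)\le11B.$$

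When $\Omega_{t-1}=G_t^\top\Omega_tG_t$ for all $t$, the sum telescopes to $B=\operatorname{tr}(\Omega_TP_T)$.

*Proof.* Let $q_t$, $l_t$, $\hat l_t$ and $\Delta_t$ be the traces of $\Omega_t$ against $\hat P_t$, $L_tL_t^\top$, $\hat L_t\hat L_t^\top$ and $D_t$, respectively. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. By (2) and (6),
$$\hat l_t\le\mathbb E_{t-1}q_t\le q_{t-1}+l_t-\Delta_t,\qquad \hat l_t\le2l_t+2\Delta_t.$$
Define
$$Y_t=q_t+(1+\kappa)\sum_{s>t}l_s+\tfrac12\sum_{s\le t}\Delta_s.$$
Then $Y_0\le(1+\kappa)B$, and
$$\mathbb E_{t-1}Y_t\le Y_{t-1}-\kappa l_t-\tfrac12\Delta_t\le Y_{t-1}-\tfrac\kappa2\hat l_t.$$
In particular, $\hat l_t\le\mathbb E_{t-1}q_t\le Y_{t-1}$. Also, $Y$ stays at zero once it reaches zero.

Given $\mathcal F_{t-1}$, the only random term in $Y_t$ is $q_t=\|\Omega_t^{1/2}A_t\|_F^2$. This is the squared norm of a Gaussian vector whose covariance is at most $(\hat l_t/n)I$. If $Y_{t-1}>0$, use $x\le e^{x-1}$ and apply (11) with $\theta=\kappa n/(8Y_{t-1})$:
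$$\mathbb E_{t-1}(Y_t/Y_{t-1})^{\kappa n/8}\le\mathbb E_{t-1}e^{\theta(Y_t-Y_{t-1})}\le\exp\Big(-\frac{\theta\kappa\hat l_t}2+\frac{4\theta^2\hat l_tY_{t-1}}n\Big)=1.$$
Thus $Y_t^{\kappa n/8}$ is a supermartingale, and
$$\mathbb P\big(Y_T>(1+\kappa)^2B\big)\le(1+\kappa)^{-\kappa n/8}\le e^{-\kappa^2n/10}.$$
Outside this event, $q_T\le(1+\kappa)^2B$ and $\sum_t\Delta_t\le\frac92B$. Hence $q_0+\sum_t\hat l_t\le2B+9B$. ∎

### B.2 Putting the Comparisons Together

**Proposition B.2.** *Let $\ell\ge1$ and $n\ge C(\gamma+\ell)$. For each $u$, with probability at least $1-6e^{-\ell}$,*
$$0\le u^\top(\Pi_T-P_T)u\le C\frac{\gamma+\ell}n|u|^2_{P_T},\qquad |u^\top(\hat P_T-P_T)u|\le C\Big(\sqrt{\frac\ell n}+\frac\gamma n\Big)|u|_{P_T}^2.$$
*If $|u|_{P_T}=0$, these bounds hold almost surely.*

By (4), this proposition implies Theorem 4.2.

*Proof.* Suppose first that $|u|_{P_T}=0$. Take $\Omega_t=v_t^*v_t^{*\top}$ in the preceding proof. Then $Y_0=0$, so almost surely $|u|_{\hat P_T}=0$ and $(\hat K_t-K_t)^\top v_t^*=0$ for all $t$. This gives $h_T=0$, and so $|u|_{\Pi_T}=0$ by (10).

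Otherwise normalize $|u|_{P_T}=1$. We apply Lemma 4.1 to the sketch (8).

**Step 1: the trace.** Let $\Omega_t=\sum_jv_t(e_j)v_t(e_j)^\top$, where $e_j$ runs over the coordinate basis of $\mathbb A$. Since $v_t$ does not depend on $b_t$,
$$\Omega_T=uu^\top,\qquad \Omega_{t-1}=G_t^\top\Omega_tG_t+H_t^\top S_t^{-1}H_t.$$
Consequently
$$\operatorname{tr}(\Omega_tL_tL_t^\top)=\operatorname{tr}(\Omega_tP_t)-\operatorname{tr}(\Omega_{t-1}P_{t-1})+\operatorname{tr}(I-S_t^{-1}),$$
so $B=1+\gamma$ in Lemma B.1.

Apply that lemma with $\kappa=1/2$, both to this sequence and to $v_t^*v_t^{*\top}$. Except with probability $2e^{-n/40}\le2e^{-\ell}$,
$$\operatorname{tr}V_T\le11(1+\gamma),\qquad V_T(a^*)\le11.\tag{12}$$

**Step 2: tracking.** Put $\|a\|_*^2=|a|^2+V_T(a)$, and write $E_t(a,a')$ for the symmetric bilinear form of $E_t$. Use Lemma 4.1(ii) with $\Gamma=11(1+\gamma)$ and Lemma 4.1(i) with $L=11$. Except with a further probability $3e^{-\ell}$,
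$$|E_t(a,a')|\le\varepsilon\|a\|_*\|a'\|_*\quad\text{for all }a,a',t,\qquad |E_T(a^*)|\le44\sqrt{\ell/n}.\tag{13}$$
Here $\varepsilon=48\sqrt{(\Gamma+\ell+5)/n}$, and the hypothesis on $n$ ensures $\varepsilon\le1/12$.

**Step 3: the size of $h_t$.** Let
$$\mathcal D_t=\sum_{s\le t}|v_s^*|^2_{D_s},\qquad \omega_t^2=|h_t|^2+\mathcal D_t,\qquad \omega=\max_{t\le T}\omega_t.$$
We have $v_s(h_t)=0$ for $s\ge t$. For $s\le t$,
$$\hat K_s^\top v_s(h_t)=w_s(h_t)-(\hat K_s-K_s)^\top v_s^*.$$
By (7) and $\hat S_s\succeq I$, it follows that $V_T(h_t)\le2|h_t|^2+2\mathcal D_t$. Hence $\|h_t\|_*^2\le3\omega^2$, while $\|a^*\|_*^2\le12$. Now (13) gives
$$|\mathbf s_t(h_t)|^2\le3\omega^2,\qquad |E_t(a^*+h_t)-E_t(a^*)|\le12\varepsilon\omega+3\varepsilon\omega^2\le\tfrac12\omega^2+144\varepsilon^2.\tag{14}$$

**Step 4: two expressions for the reported variance.** Put $q_t=|A_t^\top v_t^*|^2$. By (10),
$$q_t=|v_t^*|_{P_t}^2+|h_t|^2+E_t(a^*+h_t).\tag{15}$$

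For the second expression, let
$$z_t=Z_t^\top\hat L_t^\top v_t^*,\qquad \sigma_t^2=|\hat L_t^\top v_t^*|^2,\qquad \beta_t=A_{t-1}^\top\hat G_t^\top v_t^*.$$
Then $A_t^\top v_t^*=\beta_t+z_t$ and $\mathbf s_t(a^*)=\mathbf s_{t-1}(a^*)+z_t$. By (10), the vector
$$\rho_t:=\mathbf s_t(h_t)=\beta_t-\mathbf s_{t-1}(a^*)$$
is therefore predictable. Identity (6) says that $|\beta_t|^2+\sigma_t^2=q_{t-1}+|L_t^\top v_t^*|^2-|v_t^*|^2_{D_t}$. Expanding $q_t=|\beta_t+z_t|^2$ gives
$$q_t-q_{t-1}=|L_t^\top v_t^*|^2-|v_t^*|_{D_t}^2+E_t(a^*)-E_{t-1}(a^*)+2\langle\rho_t,z_t\rangle.$$
With $M_t=2\sum_{s\le t}\langle\rho_s,z_s\rangle$, summation yields
$$q_t=|v_t^*|^2_{P_t}-\mathcal D_t+E_t(a^*)+M_t.$$
Comparing this with (15) and using (14), we obtain
$$\omega_t^2\le M_t+\tfrac12\omega^2+144\varepsilon^2.\tag{16}$$

**Step 5: the remaining martingale.** The increment of $M_t$ is conditionally centered Gaussian, with variance $4|\rho_t|^2\sigma_t^2/n$. Apply Ville's inequality to its exponential martingale with parameter $n/264$. Except with probability $e^{-\ell}$, for all $t$,
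$$M_t\le\frac1{132}\sum_{s\le t}|\rho_s|^2\sigma_s^2+\frac{264\,\ell}n.$$
By (12) and (14), the first term is at most $\omega^2/4$. Maximizing (16) over $t$ gives
$$\omega^2\le576\varepsilon^2+1056\,\ell/n\le C(\gamma+\ell)/n.$$

The first claim follows because $u^\top(\Pi_T-P_T)u=|h_T|^2\le\omega^2$. The second follows from (15) at $t=T$, together with (13) and (14). ∎

## C Technical Details for Theorem 4.4

### C.1 Contraction and Restarting

Suppose $0\le\varepsilon\le1$ and $\pm(P-P_s)\preceq\varepsilon P_s$. Then
$$\pm\big(\operatorname{Ric}_{s,t}(P)-P_t\big)\preceq c\,\varepsilon P_t,\tag{17}$$
with $c=1$ for all $t\ge s$, and $c=1/2$ for $t=s+\tau$.

Indeed, $f(\lambda)=\operatorname{Ric}_{s,t}(\lambda P_s)$ is concave, with $f(1)=P_t$ and $f(0)\succeq(1-c)P_t$. Therefore
$$f(1-\varepsilon)\succeq(1-\varepsilon)P_t+\varepsilon f(0),\qquad f(1+\varepsilon)\preceq(1+\varepsilon)P_t-\varepsilon f(0),$$
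and monotonicity gives (17).

Given $\mathcal F_s$, recursion (2) starts from the fixed matrix $A_s$. So Proposition B.2 applies conditionally on $(s,t]$, with prior covariance $\hat P_s$. We mark the quantities of this restarted model by primes. In particular, $P_t'=\operatorname{Ric}_{s,t}(\hat P_s)$, and $\Pi_t'$ solves (3) from $\Pi_s'=\hat P_s$.

### C.2 Proof of Part (a)

Let $k=\lceil\log_2n\rceil$. If $t\le k\tau$, then $\gamma_{0,t}\le k\bar\gamma$ and Theorem 4.2 applies. Otherwise put $s=t-k\tau$.

The upper bound on $u^\top\hat P_tu$ follows from Lemma B.1 with $\Omega_t=uu^\top$ and $\kappa=\sqrt{10\ell/n}$.

For the lower bound we first control $\gamma'$. Let $\Phi_r=G_r\cdots G_{s+1}$, with $\Phi_s=I$. Using the original gains in (5) gives $P_r'\preceq P_r+\Phi_r\hat P_s\Phi_r^\top$. Also, for $S\succeq I$ and $E\succeq0$,
$$\operatorname{tr}\big(S^{-1}-(S+E)^{-1}\big)\le\operatorname{tr}(S^{-2}E)\le\operatorname{tr}(S^{-1}E).$$
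Hence
$$\gamma'\le\gamma_{s,t}+\operatorname{tr}(\Omega\hat P_s),\qquad \Omega=\sum_{r=s+1}^t\Phi_{r-1}^\top H_r^\top S_r^{-1}H_r\Phi_{r-1}.$$
Since $\Phi_rP_s\Phi_r^\top\preceq P_r$, we have $\operatorname{tr}(\Omega P_s)\le\gamma_{s,t}\le k\bar\gamma$. Lemma B.1 on $[0,s]$ now gives $\gamma'\le4k\bar\gamma$, except with probability $e^{-n/40}\le e^{-\ell}$.

Iterating (17) from $P=0$ gives
$$P_t'\succeq\operatorname{Ric}_{s,t}(0)\succeq(1-2^{-k})P_t\succeq(1-1/n)P_t.$$
Proposition B.2 for the restarted model then yields the lower bound. The total failure probability is at most $8e^{-\ell}=\delta$. ∎

### C.3 Proof of Part (b)

Put $\alpha=(\bar\gamma+\Lambda)/n$ and $\beta=\sqrt{\Lambda/n}+\bar\gamma/n$. By hypothesis both are small, and $\beta^2\le2\alpha$.

Let $s$ be a multiple of $\tau$, let $s<t\le\min(s+\tau,T)$, and suppose $\hat P_s\preceq2P_s$. By (17), $P_r'\preceq2P_r$ throughout the window, so $\gamma'\le2\bar\gamma$.

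Apply Proposition B.2 on a $1/4$-net of the unit sphere of $|\cdot|_{P_t'}$, taken modulo the kernel of $P_t'$. The net has at most $9^d$ points, and it determines the norm of a symmetric form up to a factor $2$. The kernel is covered by the last sentence of the proposition. Thus, except with conditional probability $\delta/(2T)$,
$$\Pi_t'-P_t'\preceq C_1\alpha P_t',\qquad \pm(\hat P_t-P_t')\preceq C_1\beta P_t'.\tag{18}$$
The same argument gives $\pm(\hat P_0-P_0)\preceq C_1\beta P_0$. We exclude these $T+1$ failure events, whose total probability is at most $\delta$.

**Covariance.** Put $\varepsilon=3C_1\beta\le1/2$, and suppose $\pm(\hat P_s-P_s)\preceq\varepsilon P_s$. By (17) and (18), the relative error at time $t$ is at most $c\varepsilon+C_1\beta(1+c\varepsilon)$. This is at most $2\varepsilon$ within the window and at most $\varepsilon$ at its end. Induction over windows proves the covariance bound.

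**Mean.** Fix $u$. For weights $w=(w_{s+1},\dots,w_t)$, put $v_t=u$ and $v_{r-1}=F_r^\top v_r-H_r^\top w_r$. Define the quadratic form
$$J(u,w)=|v_s|^2_{P_s}+\sum_{r=s+1}^t\big(|v_r|_{Q_r}^2+|w_r|^2\big).$$
Define $J'$ likewise with $\hat P_s$ in place of $P_s$, so that $|J'-J|\le\varepsilon J$. By (5), the minima over $w$ are $|u|^2_{P_t}$ and $|u|^2_{P_t'}$. Let $w^\circ$ and $w'$ be the respective minimizers.

Put $a=(u,w^\circ)$ and $h=(0,w'-w^\circ)$. Denote the associated bilinear forms by brackets. Optimality gives $J[a,h]=0$ and $J'[a+h,h]=0$. Therefore
$$(1-\varepsilon)J(h)\le J'(h)=-(J'-J)[a,h]\le\varepsilon\sqrt{J(a)J(h)},$$
so $J(h)\le4\varepsilon^2|u|^2_{P_t}$.

Let $\hat w$ be the weights generated by $w_r=\hat K_r^\top v_r$. Then $J'(u,\hat w)=|u|^2_{\Pi_t'}$, and (18) gives
$$J'(0,\hat w-w')=u^\top(\Pi_t'-P_t')u\le2C_1\alpha|u|_{P_t}^2.$$
Combining the last two bounds,
$$J(u,\hat w)-|u|^2_{P_t}=J(0,\hat w-w^\circ)\le(8C_1\alpha+8\varepsilon^2)|u|^2_{P_t}\le C_2\alpha|u|_{P_t}^2.\tag{19}$$

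Write $\Pi_t=\hat\Phi\Pi_s\hat\Phi^\top+W$, where $\hat\Phi=\hat G_t\cdots\hat G_{s+1}$. The matrix $W$ solves (3) from zero, so $W\succeq\operatorname{Ric}_{s,t}(0)$ by (5). Inequality (19) says that $\hat\Phi P_s\hat\Phi^\top+W\preceq(1+C_2\alpha)P_t$.

Put $\nu=4C_2\alpha\le1$. If $\Pi_s\preceq(1+\nu)P_s$, then
$$\Pi_t\preceq(1+\nu)(1+C_2\alpha)P_t-\nu W.$$
This is at most $(1+2\nu)P_t$ within the window. At its end $W\succeq P_t/2$, so it is at most $(1+\nu)P_t$. Since $\Pi_0=P_0$, induction and (4) finish the proof. ∎

## D Technical Details for Theorem 4.5

The spectator does not affect the other coordinates of the ensemble. Let $A_t$ denote their factor and $\mathbf r_t\in\mathbb R^{1\times n}$ the spectator's row. Let $Z_t^\eta$ be the observation block of $Z_t$. Then
$$\mathbf r_t=\mathbf r_{t-1}+\hat k_t(Z_t^\eta-H_tA_{t-1}),\qquad \hat k_t=\mathbf r_{t-1}A_{t-1}^\top H_t^\top\hat S_t^{-1}.$$

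### D.1 Proof of Part (a)

Fix the model and let $n\to\infty$. By Theorem 4.2, $\hat P_t\to P_t$ and $|\mathbf r_t|\to1$ in probability, and so $\hat K_t\to K_t$. Also $Z_tZ_t^\top\to I$ and $A_{t-1}Z_t^\top\to0$ in probability.

Put $c_t=\sqrt n\,A_t\mathbf r_t^\top$. Then $\sqrt n\,\hat k_t^\top=\hat S_t^{-1}H_tc_{t-1}$, and
$$c_t=\hat G_tc_{t-1}+|\mathbf r_{t-1}|\,\hat L_tg_t+A_t(Z_t^\eta-H_tA_{t-1})^\top\hat S_t^{-1}H_tc_{t-1}.$$
Here $g_t=\sqrt n\,Z_t\mathbf r_{t-1}^\top/|\mathbf r_{t-1}|$ is standard Gaussian and independent of $\mathcal F_{t-1}$. Moreover,
$$A_t(Z_t^\eta-H_tA_{t-1})^\top\to K_t-G_tP_{t-1}H_t^\top=0.$$
By induction, $c_t=G_tc_{t-1}+L_tg_t+o_{\mathbb P}(1)$, and $c_0$ converges in law to $\mathcal N(0,P_0)$. Hence $(c_t)_{t\le T}$ converges in law to a centered Gaussian sequence $(c_t^\infty)$ with $\operatorname{Cov}(c_t^\infty)=P_t$.

Now use (9) and (10) in the augmented model, with $u$ the spectator direction. The spectator coordinate of each $\hat v_t$ equals $1$, and its other coordinates are $O_{\mathbb P}(n^{-1/2})$. The exact gain of the spectator is zero. So $b_t=S_t^{1/2}\hat k_t^\top+o_{\mathbb P}(n^{-1/2})$, and
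$$n\big((\Pi_T)_{\zeta\zeta}-1\big)\ \Longrightarrow\ \chi:=\sum_{t=1}^T\big|S_t^{-1/2}H_tc^\infty_{t-1}\big|^2.$$

The variable $\chi$ is the squared norm of a centered Gaussian vector, with $\mathbb E\chi=\gamma$. Thus $\mathbb E\chi^2\le3\gamma^2$, and the Paley–Zygmund inequality gives $\mathbb P(\chi>\gamma/2)\ge1/12$. The claim follows because $\mathcal R_T\succeq\Pi_T-P_T$. ∎

### D.2 Proof of Part (b)

Since $F_t=0$, the matrix $Y=A_{t-1}\in\mathbb R^{p\times n}$ has independent $\mathcal N(0,1/n)$ entries and is independent of $\mathbf r_{t-1}$. By (2) and (5),
$$\mathbb E_{t-1}|\mathbf r_t|^2=|\mathbf r_{t-1}|^2-\mathbf r_{t-1}Y^\top(I+YY^\top)^{-1}Y\mathbf r_{t-1}^\top.$$
Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $YY^\top$. Rotational invariance gives
$$\mathbb E|\mathbf r_t|^2=(1-\kappa)\,\mathbb E|\mathbf r_{t-1}|^2,\qquad \kappa=\frac1n\,\mathbb E\sum_i\frac{\lambda_i}{1+\lambda_i}.$$
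We have $\mathbb E\sum_i\lambda_i=p$ and $\mathbb E\sum_i\lambda_i^2=p(1+(p+1)/n)\le3p$. By Cauchy–Schwarz,
$$p^2\le n\kappa\cdot\mathbb E\sum_i\lambda_i(1+\lambda_i)\le4np\kappa.$$
So $\kappa\ge p/(4n)$. Since $\mathbb E|\mathbf r_0|^2=1$, we conclude that $\mathbb E|\mathbf r_T|^2\le e^{-pT/(4n)}=e^{-\gamma/(2n)}$. ∎
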